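# Federated Adversarial Learning Is as Hard as Telling the Clients Apart

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated adversarial learning (FAL), clients run adversarial training locally and a server averages their weights. The existing analysis for over-parameterized ReLU networks asks for $\mathrm{poly}(R/\epsilon)$ communication rounds however many local steps are taken, where $R$ is the norm of a good predictor. We show that the number of rounds is governed by a different quantity: the norm $M$ that a network needs to recognize *which client* a perturbed example came from. For every convex Lipschitz loss and arbitrary labels, FAL with a decaying local step size is $O(\epsilon)$-optimal after $O(M^2\log^2(R/\epsilon))$ rounds. Its total number of steps matches the centralized guarantee up to logarithms. Conversely, when clients hold distinct inputs, labels that are constant on each client already force order $M^2$ rounds. Local steps therefore help both when clients are identical and when they are far apart. For separated clients in fixed dimension, polylogarithmically many rounds suffice, regardless of how much data each client holds. In high dimension, an adversary raises the cost from polylogarithmic to polynomial in $1/\epsilon$. The proof glues local models together neuron by neuron, using the fact that the ReLU tangent kernel space is closed under multiplication with a dimension-free constant.

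## 1 Introduction

Federated averaging (FedAvg) [MMR+17] saves communication by letting each client take many gradient steps between aggregations. Adversarial training [MMS+18] seeks robustness by taking each step on attacked inputs. In experiments, their combination needs noticeably more rounds than ordinary FedAvg [SDCV21].

Li, Song and Yang [LSY22] formalized this combination as *federated adversarial learning* (FAL) for wide two-layer ReLU networks. For $n$ examples that are $\gamma$-separable, their theorem asks for $\mathrm{poly}(R/\epsilon)$ rounds with $R=\mathrm{poly}((n/\epsilon)^{1/\gamma})$. The bound is the same for every number $K$ of local steps, so it does not show that local training saves any communication.

Their formulation contains a suggestive detail. As written, their separability condition constrains only examples held by *different* clients, although their proof uses separation of all pairs. One may hope that difficulty inside a client can be paid for with local computation, and that only the geometry between clients costs communication.

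> *Which property of the clients' data determines the number of rounds that federated adversarial learning needs?*

We answer with an auxiliary problem. Give each client a number, and ask a network to output that number on all perturbations of the client's inputs. Let $\tau(M)$ be the worst-case error on this problem at tangent kernel norm $M$. Our contributions are:

- **An upper bound for every task.** If $\tau(M)\le M\epsilon/R$, then after $O(M^2\log^2(R/\epsilon))$ rounds the last iterate competes with every predictor of norm $R$. We assume neither smoothness, nor interpolation, nor similarity between clients.
- **A lower bound for every set of distinct inputs.** For some labels that are constant on each client, the error after $T$ rounds stays proportional to $\tau(10\sqrt T)$, for every $K$. When $\tau$ decays at least polynomially, the two bounds agree up to logarithms.
- **Explicit rates.** Separation between clients alone gives $O(\log^2(R/\epsilon))$ rounds in fixed dimension. For $\delta$-separated data in any dimension and attack radius $\rho\le\delta/32$, the dependence is $(R/\epsilon)^{32\rho/\delta}$ up to logarithms. Some positive exponent is necessary whenever $\rho>0$.

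## 2 Related Work

**Adversarial training via over-parameterization.** Convergence near initialization was studied in [GCL+19, ZPD+20, LT23]. The centralized guarantee of [ZPD+20] uses $\Theta(R^2/\epsilon^2)$ steps. We take our model from [LSY22], but none of its results. Its convergence theorem needs a comparator within $R/m^{3/4}$ of initialization, while its existence theorem supplies one only within $R/m^{2/3}$.

**Local steps in federated learning.** For general nonsmooth convex objectives, a broad class of algorithms needs $\Omega(R/\epsilon)$ rounds even with unlimited local computation, and this rate is attainable [AS15, SBB+18]. For smooth objectives, the known gains of FedAvg over minibatch methods rest on similar gradients or similar curvature [WPS20, PIS+26]. Separable logistic regression is treated in [CWL25] and kernel least squares in [SXY21]. Guarantees for wide networks [HLSY21, DKM22] depend on the smallest kernel eigenvalue or the minimum separation of the *pooled* data.

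**Projection and domain decomposition methods.** The closest precedent is [VPBA23], which shows that projection-based solvers for linear systems become faster as the angles between the machines' row spaces grow. Combining local solutions by a partition of unity is the classical way to analyze Schwarz methods [Lio88, Xu92], and our gluing lemma adapts that idea. To our knowledge, the reduction of arbitrary robust learning tasks to client identification, and its converse, are new.

**Other borrowed ideas.** The $i^{-3/2}$ decay of the Taylor coefficients of ReLU kernels appears in [CX21]; see also [BB21]. We use the Moreau envelope as a potential, as in [DD19], and earlier iterates as comparators, as in [SZ13].

## 3 Problem Formulation

### 3.1 Notations

We write $\|\cdot\|_2$ for the Euclidean norm and $\sigma$ for the ReLU. The letters $C,C_0$ denote absolute constants, and $C$ may change between lines. For kernels, $\Theta\preceq\Theta'$ means that $\Theta'-\Theta$ is positive semidefinite. The notation $\tilde O$ hides powers of $\log(R/\epsilon)$.

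### 3.2 Problem Setup

Let $d\ge4$ and $\mathcal X=\{x\in\mathbb R^d:\|x\|_2=1,\ x_d=1/2\}$. The network is
$$f_U(x)=\sum_{r=1}^m a_r\,\sigma(\langle U_r,x\rangle+b_r).$$
Independently, $a_r$ is uniform on $[-m^{-1/3},m^{-1/3}]$, and $b_r$ and the entries of $U(0)$ are $\mathcal N(0,1/m)$. Only $U$ is trained.

**Definition 3.1 (Dataset and loss).** Client $c\in[N]$ holds $J$ examples $(x_{c,j},y_{c,j})\in\mathcal X\times\mathbb R$, and $n=NJ$. Repetitions are allowed. The loss $\ell(\cdot,y)$ is convex and $1$-Lipschitz. For $\rho\ge0$, put $\mathcal B(x)=\{x'\in\mathcal X:\|x'-x\|_2\le\rho\}$. The worst-case robust losses are
$$\mathcal L_c(h)=\frac1J\sum_{j=1}^J\sup_{x\in\mathcal B(x_{c,j})}\ell(h(x),y_{c,j}),\qquad \mathcal L=\frac1N\sum_{c=1}^N\mathcal L_c .$$

**Definition 3.2 (Adversary).** An adversary is a map with $\mathcal A(f,x,y)\in\mathcal B(x)$. It is *$\alpha$-accurate* if the loss of $f$ at its output is within $\alpha$ of the supremum over $\mathcal B(x)$.

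**Definition 3.3 (Tangent kernel).** For $w=(u,b)\sim\mathcal N(0,I_{d+1})$, let $\phi_w(x)=\mathbb 1\{\langle u,x\rangle+b\ge0\}$. Put
$$\Theta_0(x,x')=\mathbb E[\phi_w(x)\phi_w(x')],\qquad\Theta(x,x')=\langle x,x'\rangle\,\Theta_0(x,x').$$
Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $\Theta$ on $\mathcal X$, with norm $\|\cdot\|$. Let $\mathrm{OPT}(R)=\inf_{\|h\|\le R}\mathcal L(h)$.

Since $\Theta(x,x)=1/2$, we have $\sup_x|h(x)|\le\|h\|$. Hence $\mathcal L_c$ is convex and $1$-Lipschitz on $\mathcal H$.

**Definition 3.4 (Client identification error).** Draw $z=(x,y)$ uniformly from the $n$ pooled examples. Let $\pi_c(z)$ be the fraction of the copies of $z$ that client $c$ holds. For $v\in\mathbb R^N$, put $|v|=(\frac1N\sum_cv_c^2)^{1/2}$ and $\bar v(z)=\sum_c\pi_c(z)v_c$. Define
$$\mathrm{err}(h,v)=\mathbb E_z\sup_{x'\in\mathcal B(x)}|h(x')-\bar v(z)|,\qquad \tau(M)=\max_{|v|\le1}\ \min_{\|h\|\le M}\mathrm{err}(h,v).$$

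The extrema are attained because $\mathrm{err}$ is convex and Lipschitz. The function $\tau$ is nonincreasing and at most $1$. If no input is held by two clients, then $\bar v(z)$ is the number given to the owner of $z$, and $\tau$ does not depend on the labels.

### 3.3 Federated Adversarial Learning

**Algorithm 1 (FAL).** For $t=0,\dots,T-1$:

1. *ClientUpdate.* Client $c$ sets $W_c(t,0)=U(t)$. For $k=0,\dots,K-1$, writing $W=W_c(t,k)$, it computes $\tilde x_j=\mathcal A(f_W,x_{c,j},y_{c,j})$ and a subgradient $g_j$ of $\ell(\cdot,y_{c,j})$ at $f_W(\tilde x_j)$. It then sets
$$W_{c,r}(t,k+1)=W_r-\frac{\eta_{\rm local}(t)}J\sum_{j=1}^Jg_j\,a_r\,\mathbb 1\{\langle W_r,\tilde x_j\rangle+b_r\ge0\}\,\tilde x_j .$$
2. *ServerExecution.* The server sets $U(t+1)=U(t)+\frac{\eta_{\rm global}}N\sum_c(W_c(t,K)-U(t))$.

Each step uses the $J$ newest adversarial examples, as in the analysis of [LSY22]; their pseudocode also retains older ones. In place of their local step size $1/K$, we use the scale of [ZPD+20] and write $\eta_{\rm local}(t)=3m^{-1/3}\eta_t$.

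## 4 Our Results

**Theorem 4.1 (Upper bound).** Let $R,\epsilon>0$ with $\Lambda:=R/\epsilon\ge2$. Let $M\in[1,\Lambda]$ satisfy $\tau(M)\le M/\Lambda$. There are $T$, $K$ and a geometrically decreasing sequence $\eta_t\le\epsilon/4$, with
$$T=O(M^2\log^2\Lambda),\qquad KT=O(\Lambda^2\log^2\Lambda),$$
such that the following holds for all $m\ge\mathrm{poly}(d,R,1/\epsilon)$. With probability at least $1-3e^{-m^{1/3}}$, Algorithm 1 with $\eta_{\rm global}=1$ and any $\alpha$-accurate adversary satisfies
$$\mathcal L(f_{U(T)})\le\mathrm{OPT}(R)+4\epsilon+12\alpha\ln\Lambda .$$

For the converse we use the Huber loss. Let $\mathrm{hub}_\nu(u)$ equal $u^2/(2\nu)$ for $|u|\le\nu$ and $|u|-\nu/2$ otherwise. On a single example, gradient descent on this loss is stable for $\eta_t\le4\nu$.

**Theorem 4.2 (Lower bound).** Suppose no input is held by two clients. Let $T\ge1$ and $M=10\sqrt T$, and suppose $\tau(M)>0$. There are labels in $[-1,1]$, constant on each client, with the following property.

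Take any $\nu>0$ and $\ell(u,y)=\mathrm{hub}_\nu(u-y)$. Take any $K$, any adversary, any $\eta_{\rm global}\in(0,1]$ and any steps $0\le\eta_t\le4\nu$. If $m\ge\mathrm{poly}(d,N,K,T,\nu,1/\tau(M))$, then with probability at least $1-3e^{-m^{1/3}}$,
$$\min_{t\le T}\mathcal L(f_{U(t)})\ge\mathrm{hub}_\nu\Big(\frac{7\tau(M)}{8\sqrt N}\Big).$$
On the other hand, $\mathrm{OPT}(M'/\sqrt N)\le\tau(M')/\sqrt N$ for every $M'$.

**Discussion.** The choice $M=\Lambda$ is always allowed in Theorem 4.1 and gives $\tilde O(R^2/\epsilon^2)$ rounds. A smaller $M$ reduces communication within the same budget of steps. The saving comes from local steps. With $K=1$ and $\eta_t\le1$, Lemma 5.2 below keeps a wide network close to a function of norm at most $T$, so $T$ must grow with the norm that the labels require.

To compare the theorems, suppose $\tau(BM)\le\tau(M)/4$ for some $B\ge1$. Put $R=BM/\sqrt N$ and $\epsilon=\tau(M)/(10\sqrt N)$.

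- By Theorem 4.2 with $\nu=5\epsilon/2$, some task has loss at least $\mathrm{OPT}(R)+5\epsilon$ throughout the first $T$ rounds.
- By Theorem 4.1 with parameter $10BM$ and $\alpha=0$, *every* task on the same inputs reaches $\mathrm{OPT}(R)+4\epsilon$ in $\tilde O(B^2T)$ rounds.

In particular, suppose $\tau$ first vanishes at $M_0\ge20$. Then the worst-case round complexity of FAL on these inputs is $M_0^2$, up to constants and powers of $\log(R/\epsilon)$.

**Corollary 4.3 (Explicit rates).** Let $0<\delta\le2$. The guarantee of Theorem 4.1 holds with the following numbers of rounds.

| | Assumption | Rounds $T$ |
|---|---|---|
| (a) | All clients hold the same dataset | $O(\log^2\Lambda)$ |
| (b) | Inputs of different clients are at least $\delta>2\rho$ apart | $O_d\big(N(\delta-2\rho)^{-d}\log^2\Lambda\big)$ |
| (c) | As in (b), with $\rho\le\delta/(32\sqrt J)$ | $\tilde O\big((N\sqrt J/\delta)^3\Lambda^{32\sqrt J\rho/\delta}\big)$ |
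| (d) | All $n$ inputs are at least $\delta$ apart, and $\rho\le\delta/32$ | $\tilde O\big((n/\delta)^3\Lambda^{32\rho/\delta}\big)$ |
| (e) | Each client's perturbed inputs lie within $\rho_1\le\delta/32$ of its own center in $\mathcal X$, and centers are at least $\delta$ apart | $\tilde O\big((N/\delta)^3\Lambda^{32\rho_1/\delta}\big)$ |

In case (d), suppose also that $|y_{c,j}|\le1$, $\ell(y,y)=0$ and $\epsilon\le1$. Then $\mathrm{OPT}(R)\le\epsilon$ for $R=C(n/\delta)^{3/2}\epsilon^{-1/2}$.

Only (b) depends on $d$. Cases (b), (c) and (e) allow overlapping balls and contradictory labels inside a client, and (b) and (e) do not depend on $J$. When $\rho/\delta$ is small, the exponent in (d) is far below the exponent $1$ that is optimal for general convex objectives. It cannot be removed.

**Proposition 4.4 (The price of robustness).** Let two clients each hold one input, and let these be antipodal points of the sphere $\mathcal X$. If $\rho=0$, then $\tau(C)=0$. If $0<\rho\le1/2$ and $d\ge4(M+1)^{2+10/\rho^2}$, then
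$$\tau(M)\ge\tfrac14(M+1)^{-5/\rho^2}.$$

On these inputs, ordinary FedAvg reaches loss $\epsilon$ in $O(\log^2(1/\epsilon))$ rounds. By Theorem 4.2 with $\nu=1$, FAL needs $\epsilon^{-\Omega(\rho^2)}$ rounds when $\epsilon$ is small and $d$ is large.

## 5 Proof Sketch

Standard analyses try to keep the local models close to each other. We allow them to drift, and show that they can still be combined into one good function. This function appears only in the proof. The server always takes a plain average.

### 5.1 Pseudo-networks

**Definition 5.1.** Alongside Algorithm 1, and with its own $g_j$ and $\tilde x_j$, put $F(0)=0$, $F_c(t,0)=F(t)$ and
$$F_c(t,k+1)=F_c(t,k)-\frac{\eta_t}J\sum_jg_j\Theta(\tilde x_j,\cdot),\qquad F(t+1)=F(t)+\frac{\eta_{\rm global}}N\sum_c(F_c(t,K)-F(t)).$$

**Lemma 5.2 (Coupling).** Let $m\ge d^3$, $\eta_{\rm global}\in(0,1]$ and $A\ge K\sum_{t<T}\eta_t$. With probability at least $1-3e^{-m^{1/3}}$, for every adversary and all $c,t,k$,
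$$\sup_{\mathcal X}|f_{W_c(t,k)}-F_c(t,k)|\le\xi,\qquad\sup_{\mathcal X}|f_{U(t)}-F(t)|\le\xi,\qquad\text{where }\xi:=C(1+A)^2m^{-1/6}.$$

### 5.2 Existence of a glued model

**Lemma 5.3 (Gluing).** Let $F,G_1,\dots,G_N\in\mathcal H$ and $D^2=\frac1N\sum_c\|G_c-F\|^2$. For every $M$,
$$\inf_{\|u-F\|\le C_0MD}\mathcal L(u)\le\frac1N\sum_c\mathcal L_c(G_c)+C_0\tau(M)D .$$

The idea is to write each $G_c-F$ as a combination of the features $\phi_w$. Every feature then has $N$ competing coefficients, one for each client. We replace them by a single function that takes the right value on each client's data. Finding this function is exactly the problem in Definition 3.4.

### 5.3 Convergence

Put $e_t=\eta_t+\alpha+2\xi$ and $\bar l_c(t)=\frac1K\sum_{k<K}\mathcal L_c(F_c(t,k))$.

**Lemma 5.4 (A nearby good local model).** Let $p\ge1$ be an integer with $K\le2^p$, and let the adversary be $\alpha$-accurate. On the event of Lemma 5.2, some local iterate $G_c$ of client $c$ in round $t$ satisfies
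$$\mathcal L_c(G_c)+\frac{\|G_c-F(t)\|^2}{6pK\eta_t}\le\bar l_c(t)+e_t .$$

**Combining the results.** Consider the Moreau envelope
$$E_\lambda(F)=\min_{u\in\mathcal H}\Big\{\mathcal L(u)+\frac{\|u-F\|^2}{2\lambda}\Big\}.$$
Lemmas 5.3 and 5.4 show that the average local loss is essentially at least $E_\lambda(F(t))$, for $\lambda$ of order $pM^2K\eta_t$. Each round then lets us shrink $\lambda$ by a factor $1-\Omega(1/(pM^2))$ while barely increasing the envelope. At $\lambda=R^2/\epsilon$ the envelope is at most $\mathrm{OPT}(R)+\epsilon/2$. At $\lambda=\epsilon$ it is within $\epsilon/2$ of the current loss.

For the lower bound, each client can fit its constant label with a function of bounded norm. Local training does not move away from that function. So the squared norm of the global model grows at most linearly in $t$, whatever $K$ is.

## 6 Conclusion

For wide two-layer ReLU networks, the communication cost of FAL is controlled by how hard it is to identify a client from a perturbed input. The complexity of the labels can be paid for with local steps.

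The results have limits. They concern training near initialization, and the required width is a large polynomial. The upper bound needs an accurate attack, which we do not construct. The lower bound concerns Algorithm 1 with stable steps, not arbitrary protocols. The sharp exponent in high dimension remains open between order $\rho^2$ and order $\rho$.

## Appendix

**Roadmap.** Section A lists the probability tools and Section B the kernel facts. Section C proves the coupling. Sections D and E prove Theorems 4.1 and 4.2. Section F bounds $\tau$.

## A Probability Tools

**Lemma A.1** ([Ver18, Theorem 8.3.23], with the bounded differences inequality). Take $m$ i.i.d. samples and a class of sets of VC dimension $V\ge1$. With probability at least $1-e^{-q}$, all empirical frequencies are within $C\sqrt{(V+q)/m}$ of their probabilities.

**Lemma A.2** (Dudley's inequality [Ver18, Theorem 8.1.6]). Let $Z_x$ be a process indexed by the ball of radius $2$ in $\mathbb R^{d+1}$. Suppose $Z_0=0$ and $Z_x-Z_{x'}$ has sub-Gaussian norm $O(\|x-x'\|_2)$. With probability at least $1-2e^{-q}$, we have $\sup_x|Z_x|\le C\sqrt{d+q}$.

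## B Preliminaries

We use the following standard facts [PR16].

- **(K1)** If a kernel equals $\langle\Phi(x),\Phi(x')\rangle$, its RKHS consists of the functions $\langle\theta,\Phi(\cdot)\rangle$. The norm of a function is the least norm of such a $\theta$.
- **(K2)** If $\Theta'\preceq B\Theta''$, then $\|h\|_{\Theta''}^2\le B\|h\|_{\Theta'}^2$. Products of positive semidefinite kernels are positive semidefinite.
- **(K3)** Multiplication by $\varphi$ has norm at most $\mu$ on the RKHS of $\Theta'$ if $(\mu^2-\varphi(x)\varphi(x'))\Theta'(x,x')$ is positive semidefinite.

Identify $x\in\mathcal X$ with the unit vector $\bar x=\frac2{\sqrt3}(x_1,\dots,x_{d-1})$. Put
$$s=s(x,x')=\langle\bar x,\bar x'\rangle=1-\tfrac23\|x-x'\|_2^2.$$

**Lemma B.1.** We have $\Theta=\sum_{i\ge0}\theta_is^i$, where $\theta_i\asymp(i+1)^{-3/2}$ with absolute constants. For some $C_0\ge1$,
$$\Theta\preceq C_0\Theta_0,\qquad\Theta_0\Theta\preceq C_0\Theta .$$
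The constant function satisfies $\|\mathbf 1\|\le4$.

*Proof.* The Gaussian orthant formula gives
$$\Theta_0=\frac14+\frac1{2\pi}\arcsin\frac{5+3s}8,\qquad\Theta=\frac{1+3s}4\,\Theta_0.$$
The Taylor coefficients of $\arcsin$ are nonnegative and infinitely many are positive. So every coefficient of $\Theta_0$ in $s$ is positive. Also,
$$\frac{d\Theta_0}{ds}=\frac{\sqrt3}{2\pi}(1-s)^{-1/2}(13+3s)^{-1/2}.$$
The coefficients of $(1-s)^{-1/2}$ are asymptotic to $(\pi i)^{-1/2}$. Those of the last factor decay geometrically and sum to $1/4$. By dominated convergence, the coefficients of the derivative are asymptotic to a positive multiple of $i^{-1/2}$. Hence those of $\Theta_0$ and of $\Theta$ are $\asymp(i+1)^{-3/2}$.

Splitting the sum at $i/2$ gives
$$\sum_{j\le i}(j+1)^{-3/2}(i-j+1)^{-3/2}\le C(i+1)^{-3/2}.$$
Each $s^i$ is positive semidefinite, so both comparisons follow coefficient by coefficient. Finally, $\theta_0\ge1/16$ and (K2) give $\|\mathbf 1\|\le4$. ∎

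## C Real Approximates Pseudo

*Proof of Lemma 5.2.* Let $\hat a_r=3m^{2/3}a_r^2\in[0,3]$, which has mean $1$. Let $\phi_r(x)$ be the activation indicator of neuron $r$ at initialization. Put $\Delta=3Am^{-2/3}$ and
$$S(x)=\{r:|\langle U_r(0),x\rangle+b_r|\le\Delta\}.$$
Each neuron lies in $S(x)$ with probability at most $\Delta\sqrt m$.

Intersections of three halfspaces in $\mathbb R^{d+2}$ have VC dimension $O(d)$. Apply Lemma A.1 to the samples $(U_r(0),b_r,\hat a_r)$ with $q=m^{1/3}\ge d$, and write $\hat a_r=\int_0^3\mathbb 1\{\hat a_r\ge u\}\,du$. We obtain, for all $x,x'$,
$$\frac{|S(x)|}m\le3Am^{-1/6}+Cm^{-1/3},\qquad\Big|\frac1m\sum_r\hat a_r\phi_r(x)\phi_r(x')-\Theta_0(x,x')\Big|\le Cm^{-1/3}.$$

View $m^{1/3}f_{U(0)}$ as a function of $(x,1)\in\mathbb R^{d+1}$, extended to the whole ball by the same formula. It is $m^{-1/2}$ times a sum of independent centered processes with sub-Gaussian increments. Lemma A.2 gives $\sup_{\mathcal X}|f_{U(0)}|\le Cm^{-1/6}$. The rest of the proof is deterministic.

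By induction, every weight matrix $W$ in the run and its pseudo-network $F$ have the form
$$W_r=U_r(0)+3m^{-1/3}a_r\sum_i\omega_i\,\iota_{r,i}\,z_i,\qquad F=\sum_i\omega_i\Theta(z_i,\cdot),\qquad\sum_i|\omega_i|\le A .$$
Here $z_i\in\mathcal X$, and $\iota_{r,i}$ is the activation of neuron $r$ at $z_i$ under an earlier weight matrix. Thus every neuron stays within $\Delta$ of its initial value, and $\iota_{r,i}=\phi_r(z_i)$ unless $r\in S(z_i)$.

The ReLU output of neuron $r$ changes by $\vartheta_r(x)\langle W_r-U_r(0),x\rangle$ for some $\vartheta_r(x)\in[0,1]$. We may take $\vartheta_r(x)=\phi_r(x)$ unless $r\in S(x)$. Therefore
$$f_W(x)-f_{U(0)}(x)=\sum_i\omega_i\langle z_i,x\rangle\cdot\frac1m\sum_r\hat a_r\vartheta_r(x)\iota_{r,i}.$$
The inner average is within $3(|S(x)|+|S(z_i)|)/m+Cm^{-1/3}$ of $\Theta_0(x,z_i)$. Summing over $i$ proves the lemma. ∎

## D Convergence

### D.1 One local step

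We work on the event of Lemma 5.2. Fix $c$ and $t$, and write $F_k=F_c(t,k)$ and $f=f_{W_c(t,k)}$. Expand the square, and use the reproducing property, $|g_j|\le1$ and $\Theta(x,x)=1/2$. For every $u\in\mathcal H$,
$$\|F_{k+1}-u\|^2\le\|F_k-u\|^2-\frac{2\eta_t}J\sum_jg_j\big(f(\tilde x_j)-u(\tilde x_j)\big)+2\eta_t\xi+\frac{\eta_t^2}{2J}\sum_jg_j^2.\tag{1}$$
For an $\alpha$-accurate adversary, convexity of $\ell$ gives
$$\frac1J\sum_jg_j\big(f(\tilde x_j)-u(\tilde x_j)\big)\ge\mathcal L_c(f)-\alpha-\mathcal L_c(u).$$
Since $\mathcal L_c(f)\ge\mathcal L_c(F_k)-\xi$, we get
$$\|F_{k+1}-u\|^2\le\|F_k-u\|^2+2\eta_t\big(\mathcal L_c(u)-\mathcal L_c(F_k)+e_t\big).\tag{2}$$

### D.2 Proof of Theorem 4.1

Set
$$p=\lceil2\log_2\Lambda\rceil,\qquad Q=6C_0^2pM^2,\qquad K=\lceil4\Lambda^2/Q\rceil,\qquad T=\lceil2Q\ln\Lambda\rceil,$$
$$\lambda_t=\frac{R^2}\epsilon\Big(1-\frac1Q\Big)^t,\qquad\eta_t=\frac{\lambda_t}{QK}.$$
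These choices give the stated bounds on $T$ and $KT$. They also give
$$K\le2^p,\qquad\eta_0\le\epsilon/4,\qquad\lambda_{t+1}=\lambda_t-K\eta_t,\qquad\lambda_T\le\epsilon,\qquad T\le3Q\ln\Lambda.$$
Lemma 5.2 applies with $A=\lambda_0$. Take $m\ge d^3$ large enough that $(24\ln\Lambda+1)\xi\le\epsilon$. This requires only $m\ge\mathrm{poly}(d,R,1/\epsilon)$.

Write $\tau=\tau(M)$, $E_t=E_{\lambda_t}(F(t))$ and $\bar l_t=\frac1N\sum_c\bar l_c(t)$.

*Step 1: the local losses dominate the envelope.* Take the functions $G_c$ from Lemma 5.4, and let $D^2=\frac1N\sum_c\|G_c-F(t)\|^2$. Averaging that lemma over clients gives
$$\frac1N\sum_c\mathcal L_c(G_c)+\frac{C_0^2M^2D^2}{\lambda_t}\le\bar l_t+e_t .$$
Lemma 5.3 gives
$$E_t\le\frac1N\sum_c\mathcal L_c(G_c)+C_0\tau D+\frac{C_0^2M^2D^2}{2\lambda_t}.$$
By the AM–GM inequality, $C_0\tau D\le C_0^2M^2D^2/(2\lambda_t)+\lambda_t\tau^2/(2M^2)$. Hence
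$$E_t\le\bar l_t+e_t+\frac{\lambda_t\tau^2}{2M^2}.\tag{3}$$

*Step 2: the envelope barely increases.* Let $u$ attain $E_t$. Sum (2) over $k$, average over $c$, and use convexity of the squared norm. This gives
$$\|F(t+1)-u\|^2\le\|F(t)-u\|^2+2K\eta_t\big(\mathcal L(u)-\bar l_t+e_t\big).$$
Consequently,
$$\lambda_{t+1}E_{t+1}\le\lambda_{t+1}\mathcal L(u)+\tfrac12\|F(t+1)-u\|^2\le\lambda_tE_t-K\eta_t(\bar l_t-e_t).$$
Substitute (3) and divide by $\lambda_{t+1}$. Since $K\eta_t/\lambda_{t+1}=1/(Q-1)\le2/Q$,
$$E_{t+1}\le E_t+\frac1Q\Big(4e_t+\frac{\lambda_t\tau^2}{M^2}\Big).$$

*Step 3: summation.* We have $\sum_t\eta_t\le Q\eta_0$, $\sum_t\lambda_t\le Q\lambda_0$ and $\tau/M\le\epsilon/R$. Therefore
$$E_T\le E_0+2\epsilon+12(\alpha+2\xi)\ln\Lambda .$$
Since $F(0)=0$, we have $E_0\le\mathrm{OPT}(R)+\epsilon/2$. Since $\mathcal L$ is $1$-Lipschitz, $\mathcal L(F(T))\le E_T+\lambda_T/2$. Finally, $\mathcal L(f_{U(T)})\le\mathcal L(F(T))+\xi$. Combining these bounds proves the theorem. ∎

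### D.3 Proof of Lemma 5.4

Write $l_k=\mathcal L_c(F_k)$. Let $k^*$ minimize $l_k$ over $k<K$, with value $l^*$. Define blocks $I_0=\{0\}$ and $I_i=\{2^{i-1},\dots,2^i-1\}$ for $i\ge1$. Then $k^*\in I_q$ for some $q\le p$.

For $i<q$, let $k_i$ minimize $l_k$ over $I_i$, and put $k_q=k^*$. Then $k_0=0$ and $k_{i+1}-k_i\le3|I_i|$. Apply (2) with $u=F_{k_i}$ to the steps from $k_i$ to $k_{i+1}$:
$$\|F_{k_{i+1}}-F_{k_i}\|^2\le2\eta_t(k_{i+1}-k_i)(l_{k_i}-l^*+e_t)\le6\eta_t\sum_{k\in I_i}(l_k-l^*+e_t).$$
The triangle and Cauchy–Schwarz inequalities now give
$$\|F_{k^*}-F_0\|^2\le6pK\eta_t\big(\bar l_c(t)-l^*+e_t\big).$$
Take $G_c=F_{k^*}$. ∎

### D.4 Proof of Lemma 5.3

By Lemma B.1, (K1) and (K2), there are functions $v_c(w)$ with
$$G_c-F=\mathbb E_w[v_c(w)\phi_w],\qquad\mathbb E\,v_c(w)^2\le C_0\|G_c-F\|^2.$$
Thus $v=(v_1,\dots,v_N)$ satisfies $\mathbb E|v(w)|^2\le C_0D^2$. This is the only way in which $D$ is used.

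Replace $v$ by its conditional expectation on a fine finite partition of the space of $w$. This preserves the bound, and changes each $G_c$ by an arbitrarily small amount in the supremum norm. So it suffices to treat the case in which $v$ equals a constant vector $v^i$ on each of finitely many cells $P_i$, of probabilities $p_i>0$.

Put $\varphi_i(x)=\mathbb E[\phi_w(x)\mathbb 1\{w\in P_i\}]\in[0,p_i]$. Then $G_c=F+\sum_iv^i_c\varphi_i$. By Definition 3.4 and scaling, there are $h_i\in\mathcal H$ with
$$\|h_i\|\le M|v^i|,\qquad\mathrm{err}(h_i,v^i)\le\tau(M)|v^i|.$$
Define the glued model
$$u=F+\sum_i\varphi_i\,h_i .$$

*Norm.* Let $\Theta_1(x,x')=\sum_i\varphi_i(x)\varphi_i(x')/p_i$. The difference $\Theta_0-\Theta_1$ is an average of conditional covariances, so $\Theta_1\preceq\Theta_0$. Hence $\Theta_1\Theta\preceq\Theta_0\Theta\preceq C_0\Theta$.

The kernel $\Theta_1\Theta$ has the feature map $(p_i^{-1/2}\varphi_i(x)\Theta(x,\cdot))_i$. With respect to this map, $u-F$ has coefficients $(p_i^{1/2}h_i)_i$. By (K1) and (K2),
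$$\|u-F\|^2\le C_0\sum_ip_i\|h_i\|^2\le C_0^2M^2D^2.$$

*Loss.* Fix an example $z=(x,y)$ and a point $x'\in\mathcal B(x)$. Then
$$\Big|u(x')-\sum_c\pi_c(z)G_c(x')\Big|=\Big|\sum_i\varphi_i(x')\big(h_i(x')-\bar v^i(z)\big)\Big|\le\sum_ip_i\sup_{\mathcal B(x)}|h_i-\bar v^i(z)|.$$
Since $\ell$ is convex and $1$-Lipschitz,
$$\sup_{\mathcal B(x)}\ell(u,y)\le\sum_c\pi_c(z)\sup_{\mathcal B(x)}\ell(G_c,y)+\sum_ip_i\sup_{\mathcal B(x)}|h_i-\bar v^i(z)|.$$
Average over $z$. The first term becomes $\frac1N\sum_c\mathcal L_c(G_c)$. The second is at most $\tau(M)\sum_ip_i|v^i|\le C_0\tau(M)D$. ∎

## E Lower Bound

*Proof of Theorem 4.2.* Let $v$ attain the maximum defining $\tau(M)$, and put $\kappa=N^{-1/2}$. Give every example of client $c$ the label $\kappa v_c\in[-1,1]$. The bound on $\mathrm{OPT}$ follows from Definition 3.4, because $\mathrm{hub}_\nu(u)\le|u|$.

Apply Lemma 5.2 with $A=4\nu KT$. Take $m$ large enough that $2A\xi\le\kappa^2$ and $\xi\le\kappa\tau(M)/8$.

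Let $u_c=\kappa v_c\mathbf 1$ and $\bar u=\frac1N\sum_cu_c$. By Lemma B.1,
$$\|\bar u\|\le4\kappa,\qquad\frac1N\sum_c\|u_c-\bar u\|^2\le16\kappa^2.$$

The Huber derivative satisfies $g_j\cdot(f(\tilde x_j)-\kappa v_c)\ge\nu g_j^2$. Since $\eta_t\le4\nu$, inequality (1) with $u=u_c$ gives
$$\|F_c(t,K)-u_c\|^2\le\|F(t)-u_c\|^2+2K\eta_t\xi.$$
By convexity and the variance identity,
$$\Big\|\frac1N\sum_cF_c(t,K)-\bar u\Big\|^2\le\frac1N\sum_c\|F_c(t,K)-u_c\|^2\le\|F(t)-\bar u\|^2+16\kappa^2+2K\eta_t\xi .$$
The function $F(t+1)$ is a convex combination of this average and $F(t)$, so it obeys the same bound. For $t\le T$ we obtain
$$\|F(t)-\bar u\|^2\le16\kappa^2(T+1)+\kappa^2\le33\kappa^2T.$$
Therefore $\|F(t)\|\le10\kappa\sqrt T=\kappa M$.

By the choice of $v$, we have $\mathrm{err}(F(t),\kappa v)\ge\kappa\tau(M)$. Hence $\mathrm{err}(f_{U(t)},\kappa v)\ge\frac78\kappa\tau(M)$. The Huber function is even, convex and increasing on $[0,\infty)$, so Jensen's inequality finishes the proof. ∎

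## F Existence of Client Identifiers

### F.1 Tools from previous work

- **(T1)** [BSSW14, Section 5]. Let $q\ge2$, and let $V$ be the mean distance between two uniform points of $\mathbb S^q$. The RKHS of $2V-\|\bar x-\bar x'\|_2$ is the Sobolev space $H^{(q+1)/2}(\mathbb S^q)$, with an equivalent norm.
- **(T2)** Von Neumann's inequality [vN51]. For a contraction $S$ on a Hilbert space and a polynomial $P$, we have $\|P(S)\|\le\sup_{|w|\le1}|P(w)|$, the supremum being over complex $w$.
- **(T3)** The two-constants theorem for a slit disc [Ran95, Sections 4.3 and 4.5]. Let $P$ be analytic on the unit disc with $|P|\le B$. Suppose $|P|\le b$ on $[1-a,1)$, where $0<a<1$. Then $|P(0)|\le b^\omega B^{1-\omega}$, where $\omega=\frac2\pi\arcsin\frac a{2-a}$.

### F.2 A dimension-free cutoff

**Lemma F.1.** Let $Z\subset\mathcal X$ be nonempty with at most $J_0$ points, and let $\delta\le2$. Let $\rho_0>0$ satisfy $\beta:=16\sqrt{J_0}\,\rho_0/\delta\le1/2$. For every $X\ge1$, there is $\chi\in\mathcal H$ with $\|\chi\|\le C\rho_0^{-3/2}X$ such that

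- $|\chi-1|\le X^{-1/\beta}$ at points within distance $\rho_0$ of $Z$;
- $|\chi|\le X^{-1/\beta}$ at points at distance at least $\delta-\rho_0$ from $Z$.

*Proof.* Define
$$\zeta_z(x)=\|x-z\|_2^2+\rho_0^2,\qquad\zeta=\Big(\sum_{z\in Z}\frac1{\zeta_z}\Big)^{-1},\qquad\zeta_*=\frac{\rho_0\delta}{\sqrt{J_0}},\qquad\psi=\frac{\zeta_*-\zeta}{\zeta_*+\zeta}.$$
Let $\chi=P\circ\psi$, where
$$P(w)=\frac1I\int_{-1}^wX^{-3/(4(1-u^2))}\,du$$
and $I$ is chosen so that $P(1)=1$. Integrating over $[-\frac12,\frac12]$ shows that $I\ge1/X$.

*Values.* At near points, $\zeta\le2\rho_0^2$, so $\zeta/\zeta_*\le\beta/8$ and $\psi>0$. At far points, $\zeta\ge\delta^2/(2J_0)$, so $\zeta_*/\zeta\le\beta/8$ and $\psi<0$. In both cases,
$$1-\psi^2=\frac{4\zeta\zeta_*}{(\zeta+\zeta_*)^2}\le\frac\beta2.$$
The error is a tail of the integral defining $P$. It is at most $X\cdot X^{-3/(2\beta)}\le X^{-1/\beta}$.

*Norm.* Put $\mu=1+\rho_0^2/3$, and let $\mathcal G$ be the RKHS of $\Gamma=(1-s/\mu^2)^{-1}$. Then $\|\mathbf 1\|_{\mathcal G}\le1$. Since $\mu^{-2i}\le C\rho_0^{-3}(i+1)^{-3/2}$, Lemma B.1 gives $\Gamma\preceq C\rho_0^{-3}\Theta$. It therefore suffices to prove $\|\chi\|_{\mathcal G}\le2X$.

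For $\varphi=s(\cdot,z)$, the kernel
$$(\mu^2-\varphi(x)\varphi(x'))\Gamma=\mu^2+(s-\varphi(x)\varphi(x'))\Gamma$$
is positive semidefinite. By (K3), multiplication by $\varphi$ has norm at most $\mu$ on $\mathcal G$. Since $\zeta_z=\frac32(1-\varphi)+\rho_0^2$, we get
$$\langle\zeta_zh,h\rangle_{\mathcal G}\ge\tfrac12\rho_0^2\|h\|_{\mathcal G}^2.$$

Bounded coercive operators are invertible, and their sums and inverses are coercive. So multiplication by $\zeta$ is bounded and coercive. It follows that $\|(\zeta_*-\zeta)h\|_{\mathcal G}\le\|(\zeta_*+\zeta)h\|_{\mathcal G}$, and hence that multiplication by $\psi$ is a contraction.

On the open unit disc, $1/(1-u^2)$ has positive real part, so $|P'|\le X$ there. Thus $P$ is continuous on the closed disc and bounded by $2X$. It is a uniform limit of real polynomials on that disc. Applying (T2) and passing to the limit gives $\|P(\psi)\mathbf 1\|_{\mathcal G}\le2X$. ∎

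### F.3 Proof of Corollary 4.3

If a value of $M$ found below exceeds $\Lambda$, we use $M=\Lambda$ instead.

*(a)* The function $\bar v$ is a constant of size at most $|v|$. So $\tau(4)=0$.

*(b)* The kernel in (T1) is $2V-\sqrt{2-2s}$, with $1\le V\le2$. Its Taylor coefficients are $\asymp(i+1)^{-3/2}$. By Lemma B.1 and (K2), $\mathcal H=H^{(d-1)/2}(\mathbb S^{d-2})$ with an equivalent norm.

The perturbed inputs of different clients are at least $g=\delta-2\rho$ apart. Given $|v|\le1$, take the function on $\mathbb R^d$ that equals $v_c$ on the $g/3$-neighborhood of client $c$'s perturbed inputs and vanishes elsewhere. Mollify it at radius $g/3$.

The result $h$ has $\mathrm{err}(h,v)=0$. Its derivatives of order at most $\lceil(d-1)/2\rceil\le d/2$ are $O_d(\sqrt N g^{-d/2})$. Hence $\tau(M)=0$ for some $M^2=O_d(Ng^{-d})$.

*(c)–(e)* In each case the data split into $L\ge N$ groups, each held by one client. Each group has at most $J_0$ centers, and its perturbed inputs lie within $\rho'$ of them. Centers of different groups are at least $\delta$ apart. The triple $(L,J_0,\rho')$ is $(N,J,\rho)$ in (c), $(n,1,\rho)$ in (d), and $(N,1,\rho_1)$ in (e).

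Apply Lemma F.1 to each group with
$$\rho_0=\max\Big\{\rho',\ \frac\delta{32\sqrt{J_0}\log_2\Lambda}\Big\},\qquad X=\Lambda^\beta .$$
Multiply each cutoff by its owner's value $v_c$, which is at most $\sqrt L$ in size, and add the results. The sum has norm at most $M:=C(L/\rho_0)^{3/2}\Lambda^\beta$. Its error is at most $L^{3/2}/\Lambda\le M/\Lambda$. Since $\Lambda^{2\beta}\le2\Lambda^{32\sqrt{J_0}\rho'/\delta}$, the stated rates follow.

For the last claim, take $\rho_0=\delta/32$ and $X=\sqrt{n/\epsilon}$, and weight each cutoff by its example's label. The sum has norm at most $C(n/\delta)^{3/2}\epsilon^{-1/2}$. It is within $\epsilon$ of the label on every ball. ∎

### F.4 Proof of Proposition 4.4

Let the two inputs correspond to the unit vectors $\pm e$. If $\rho=0$, an affine function of $\langle\bar x,e\rangle$ fits any $v$ exactly. By Lemma B.1, its norm is at most $C|v|$.

Now let $\rho>0$ and $v=(1,-1)$. Choose $h$ with $\|h\|\le M$ and $\mathrm{err}(h,v)\le\tau(M)$. Its error on each of the two balls is at most $2\tau(M)$.

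Put $\Phi(u)=(\sqrt{\theta_i}\,u^{\otimes i})_{i\ge0}$ for $\|u\|_2\le1$. By (K1), $h(x)=\langle\mathbf w,\Phi(\bar x)\rangle$ for some $\mathbf w$ of norm at most $M$. The power series $P(t)=\langle\mathbf w,\Phi(te)\rangle$ is analytic on the unit disc. By Cauchy–Schwarz, it is bounded there by $M$.

Let $e_1,\dots,e_{d-2}$ be an orthonormal basis of $e^\perp\subset\mathbb R^{d-1}$. For $t\in[-1,1]$, the vectors
$$\Phi\big(te+\sqrt{1-t^2}\,e_j\big)-\Phi(te),\qquad j=1,\dots,d-2,$$
are pairwise orthogonal and have squared norm at most $1/2$. Their average therefore has norm at most $d^{-1/2}$. So $P(t)$ is within $M/\sqrt d$ of an average of values of $h$ at points with $\langle\bar x,e\rangle=t$.

Put $a=\frac23\rho^2$ and $b=2\tau(M)+M/\sqrt d$. Then $|P-1|\le b$ on $[1-a,1)$, and $|P+1|\le b$ on $(-1,-1+a]$. By (T3), both $|P(0)-1|$ and $|P(0)+1|$ are at most $b^\omega(M+1)$, where $\omega\ge a/\pi\ge\rho^2/5$.

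One of these two numbers is at least $1$, so $b\ge(M+1)^{-5/\rho^2}$. By the assumption on $d$, the term $M/\sqrt d$ is at most half of this bound. Hence $\tau(M)\ge\frac14(M+1)^{-5/\rho^2}$. ∎
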